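# Logarithmic Regret without a Function Class for Stochastic Contextual Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic contextual bandits with general constraints, the best known instance-dependent guarantee is regret $\mathcal O(\log T/\Delta^\star)$ with violation $\tilde{\mathcal O}(\sqrt T)$, where $\Delta^\star$ is a gap between active sets of the benchmark linear program. It avoids a dependence on the number of contexts by assuming a regression oracle for a small function class. We ask whether the class is needed for this, and show that it is not. With $K$ actions and one constraint, our algorithm has regret $\mathcal O(K\log T/\Delta^\star)$ and violation $\mathcal O(\sqrt{T\log T}+K\log T/\Delta^\star)$, with universal constants, for any finite number of contexts. It uses no function class, no oracle and no knowledge of the context distribution. For large $T$, both bounds are optimal up to constants. By contrast, the optimistic linear program built on any valid pointwise confidence bounds can lose $\Omega(\sqrt{nT\log T})$ with $n$ contexts. The upper bounds extend to several constraints and hold with a complexity measure that can be far smaller than $1/\Delta^\star$.

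## 1 Introduction

In a constrained contextual bandit, the learner sees a context, picks an action, and observes a noisy reward and noisy costs. The costs must be non-positive on average over contexts. Budgets, fairness quotas and limits on side effects all take this form. Such a constraint ties the contexts together, since the right decision in one context depends on what all the others spend.

This coupling seems to make a large context set expensive. If each context is estimated separately, the error bars on the total cost add up. The usual remedy is to assume that rewards and costs lie in a known small class, so that one context informs the others.

We show that the assumption which gives logarithmic regret, a gap in the benchmark linear program (LP), already controls this expense. Once the gap is fixed, the number of contexts drops out of both regret and violation, even when the contexts have nothing in common.

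## 2 Related Work and Contributions

**Worst-case guarantees.** With regression oracles, primal–dual methods reach square-root regret and violation (Slivkins et al., 2024; Guo et al., 2025). Recent work treats adversarial contexts (Sarkar & Sinha, 2026) and metrics without cancellation (Pandit et al., 2026). All these bounds scale with the estimation error of the oracle.

**Problem-dependent guarantees.** Under hard budgets, logarithmic or polylogarithmic regret is known with known costs (Wu et al., 2015; Xu, 2026) and without contexts (Li et al., 2021). For soft constraints, Gangrade et al. (2024) introduced gaps between basic index sets and obtained $\mathcal O(\log^2T)$ regret with $\tilde{\mathcal O}(\sqrt T)$ violation, both polynomial in the dimension. Ben Yahmed et al. (2026) developed this approach for revenue constraints, using one confidence width per context–action pair.

The closest work is Ben Yahmed (2026). Its algorithm, OPALP, solves an optimistic LP built from an oracle's pointwise confidence bounds. If the squared widths along the trajectory sum to at most $B$, its Theorem 5.1 gives regret $\mathcal O(B/\Delta^\star)$ and violation $\mathcal O(\sqrt{BT})$. Its Assumption 3.3 posits that $B$ is logarithmic in $T$ and in the size of the class. Without a class, $B$ is of order $nK$, up to logarithms.

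| Method | Needs | Regret | Violation |
|---|---|---|---|
| OPALP | oracle | $B/\Delta^\star$ | $\sqrt{BT}$ |
| OPALP, Hoeffding intervals | no class | $\tilde{\mathcal O}(nK/\Delta^\star)$ | $\tilde{\mathcal O}(\sqrt{nKT})$ |
| **POLP** (this paper) | no class | $K\log T/\Delta^\star$ | $\sqrt{T\log T}+K\log T/\Delta^\star$ |
| Lower bounds, large $T$ | | $K\log T/\Delta^\star$ | $\sqrt{T\log T}$, if regret is $\le T^{1/4}$ |

Table 1: Orders of the bounds with $n$ contexts, $K$ actions and one constraint. The last two rows use the metrics of Definition 3.1.

**Contributions.** The first two rows of the table suggest a question:

*Is the function class what keeps the number of contexts out of the gap-dependent guarantee?*

We answer no, with three results.

1. We give a class-free algorithm whose bounds do not involve $n$ (Theorem 5.1).
2. We replace $1/\Delta^\star$ by a finer complexity measure (Theorem 5.2). In a basic admission problem this reduces $n^2$ to $n\log n$.
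3. We prove matching lower bounds for one constraint, and show that no choice of oracle lets OPALP attain our rates (Section 6).

Several ingredients come from earlier work. Optimism in both objective and constraints goes back to Agrawal & Devanur (2014). Giving no bonus to a well-sampled leader is a device of Lai & Robbins (1985); see also Chan (2020). We use self-bounding inequalities, as in Zimmert & Seldin (2021), and an error bound in the style of Hoffman (1952). Our algorithmic step is to truncate each leader's sample at a size that does not depend on the learner's actions, so that one bonus covers all contexts.

## 3 Setting

**Formulation.** There are $n$ contexts, $K\ge2$ actions and $d\ge1$ constraints. Rounds are numbered $t=0,\dots,T-1$, with $T\ge2$. Contexts are i.i.d. with unknown probabilities $p_c>0$. We write $j=(c,a)$ for a context–action pair. Inside a sum over $j$, the letter $c$ denotes the context of $j$.

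Playing $j$ reveals a reward in $[0,1]$ and $d$ costs in $[-1,1]$, drawn afresh from a joint law that depends only on $j$. Let $\ell_0(j)$ be minus the mean reward, and let $\ell_1(j),\dots,\ell_d(j)$ be the mean costs. Nothing relates different pairs.

**Offline problem.** We identify a policy $\pi$ with the vector $x_j=p_c\pi_j$ in
$$\mathcal X=\Big\{x\ge0:\ \sum_a x_{c,a}=p_c\ \text{ for all }c\Big\}.$$
The benchmark $v^\star$ is the maximum of $-\langle\ell_0,x\rangle$ over $x\in\mathcal X$ subject to $\langle\ell_i,x\rangle\le0$ for $i\ge1$. We assume that this LP is feasible. Put
$$g_0(x)=v^\star+\langle\ell_0,x\rangle,\qquad g_i(x)=\langle\ell_i,x\rangle\quad(i\ge1),\qquad \Phi(x)=\max_{0\le i\le d}g_i(x).$$
Then $0\le\Phi\le1$, and $\Phi$ vanishes exactly at the optimal policies.

Let $S$ be the set of pairs used by some optimal policy. Fix an optimal $x^\star$ with support $S$, and let $k=|S|-n$. Let $S_1$ consist of the pairs that are the only member of $S$ in their context, and let $M=S\setminus S_1$. Then $|M|\le2k$.

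The instance is *non-degenerate* if the optimal policy is unique and exactly $n(K-1)$ inequalities are active at it. In that case $k$ is the number of binding cost constraints, so $k\le d$.

**Learning problem.** Let $x_t$ be the policy used in round $t$.

**Definition 3.1.** The regret and the violation are
$$\mathcal R_T^+=\mathbb E\sum_{t<T}g_0(x_t)_+,\qquad \mathcal V_T^+=\mathbb E\sum_{t<T}\max_{i\ge1}g_i(x_t)_+ .$$

These metrics allow no cancellation between rounds (Efroni et al., 2020; Gangrade et al., 2024). They dominate the signed metrics of Ben Yahmed (2026), so our upper bounds cover those too. The symbol $\lesssim$ hides universal constants only.

## 4 Suboptimality Characterization

We first recall the gap of Ben Yahmed (2026, Definitions 4.1–4.4 and Section E.2). A *candidate set* $\mathcal I$ consists of $n(K-1)$ inequalities of the LP whose rows, together with those of the $n$ equalities, are linearly independent. Let $\Gamma(s,\mathcal I)$ be the set of $x\in\mathcal X$ such that

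- $g_i(x)\le s$ for every $i\ge1$;
- $g_i(x)\ge-s$ for every cost constraint $i$ in $\mathcal I$;
- $x_j=0$ for every pair $j$ in $\mathcal I$.

Let $s(\mathcal I)$ be the least $s\ge0$ for which this set is nonempty. Let $v_{\mathcal I}(s)$ be the largest expected reward on it, and let $\mathcal L(\mathcal I)$ be the Lipschitz constant of $v_{\mathcal I}$ on $[s(\mathcal I),\infty)$. For a non-degenerate instance with active set $\mathcal I^\star$,
$$\Delta^\star=\min_{\mathcal I\ne\mathcal I^\star}\max\Big\{s(\mathcal I),\ \frac{v^\star-v_{\mathcal I}(s(\mathcal I))}{1+\mathcal L(\mathcal I)}\Big\}\in(0,1].$$

The unconstrained case shows why this gap can absorb the number of contexts. If $\delta_j$ is the reward gap of pair $j$, then $\Delta^\star=\min_{j\notin S}p_c\delta_j$. Hence $\sum_{j\notin S}1/\delta_j\le (K-1)/\Delta^\star$, whatever $n$ is. We need a constrained version of this sum that is stable when the constraints are slightly relaxed.

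**Definition 4.1 (Hardness).** For $b\in\mathbb R^{d+1}$, let $\Phi_b(x)=\max_{0\le i\le d}(g_i(x)-b_i)$. Positive weights $(w_j)$ are *$\alpha$-admissible* if, for every $b\in[0,\alpha]^{d+1}$ and every $x\in\mathcal X$, some minimizer $z$ of $\Phi_b$ over $\mathcal X$ satisfies
$$\sum_jw_j(x_j-z_j)_+\le\Phi_b(x)-\Phi_b(z).\tag{1}$$
Let $H(\alpha)$ be the infimum of $\sum_j1/w_j$ over all $\alpha$-admissible weights.

Only overplayed pairs count in (1). A pair that is never overplayed can take an arbitrarily large weight and adds nothing to $H$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *On every non-degenerate instance,*
$$H(0)\le H(\Delta^\star/2)\le\frac{2(K-1)+4k}{\Delta^\star}.$$

**Example 1.** Take $n\ge3$ odd and uniform contexts $c=1,\dots,n$. Accepting context $c$ has reward $c/n$ and cost $1/2$. Rejecting it has reward $0$ and cost $-1/2$. Thus at most half of the arrivals may be accepted. Appendix A.3 shows that $1/\Delta^\star\ge n^2$, whereas $H(1/(2n))\lesssim n\log n$.

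**Remark 4.1.** The hardness is finite on degenerate instances too. By Hoffman (1952), the $\ell_1$ distance from a point to a nonempty polyhedron is at most $\mathfrak h$ times its largest constraint violation, where $\mathfrak h$ depends only on the constraint matrix. Applied to the minimizers of $\Phi_b$, this shows that $w_j\equiv1/\mathfrak h$ is admissible for every $\alpha$.

## 5 Algorithm and Theoretical Results

Set
$$L=\log\big(10(d+1)nKT^2\big),\qquad \phi(N)=\sqrt{L/\max\{N,L\}}.$$
Let $N_c(t)$ and $N_j(t)$ count the occurrences of $c$ and of $j$ before round $t$. We omit $t$ when it is clear.

> **POLP: Pooled-Optimism Linear Programming**
>
> Use any policy in round $0$. In each round $t\ge1$:
>
> 1. **Leaders.** Set $\hat p_c=N_c/t$ and $m_c=\lfloor N_c/2\rfloor+1$. Call $j$ a *leader* if $N_j\ge m_c$.
> 2. **Estimation.** Let $\hat\ell_i(j)$ be the empirical mean of the **first** $\min\{N_j,m_c\}$ observations of $j$, or $0$ if there are none.
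> 3. **Bonus.** Define
> $$U(\pi)=\sqrt{L/t}+\sum_{j\text{ not a leader}}\hat p_c\pi_j\phi(N_j),\qquad \tilde\ell_i(\pi)=\sum_j\hat p_c\pi_j\hat\ell_i(j)-72\,U(\pi).$$
> 4. **Policy optimization.** Let $\pi_t$ minimize $\tilde\ell_0$ subject to $\tilde\ell_i\le0$ for all $i\ge1$. If this LP is infeasible, use any policy.
> 5. **Sampling.** Observe $c_t$ and play $a_t\sim\pi_t(c_t)$.

Both theorems below are proved in Appendix B.

**Theorem 5.1.** *On every non-degenerate instance, with any number of contexts, POLP satisfies*
$$\mathcal R_T^+\lesssim\frac{(K+k)\log(dT)}{\Delta^\star},\qquad \mathcal V_T^+\lesssim\sqrt{(k+1)\,T\log(dT)}+\frac{(K+k)\log(dT)}{\Delta^\star}.$$

This follows from Lemma 4.1 and a sharper statement.

**Theorem 5.2.** *On every feasible instance, POLP satisfies*
$$\mathcal R_T^+\lesssim L\inf_{0<\alpha\le1}\Big\{H(\alpha)+\frac{k+1}\alpha\Big\},\qquad \mathcal V_T^+\lesssim\sqrt{(k+1)LT}+L\,H(0).$$
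*Moreover, $\mathcal R_T^++\mathcal V_T^+\lesssim\sqrt{nKLT}$.*

In Example 1 the regret is therefore $\mathcal O(Ln\log n)$, while any bound of the form $\log T/\Delta^\star$ is at least $n^2\log T$.

The truncation in Step 2 drives the analysis. The sample size $m_c$ depends only on the contexts that have arrived. The errors of the leaders that agree with $\pi^\star$ therefore average out, and the single term $\sqrt{L/t}$ covers them all. A wrong leader receives no bonus either, so the LP is not optimistic about every policy. It only needs to be optimistic about $\pi^\star$. Finally, when a pair in $S_1$ is not the leader, wrong plays in its context are at least as numerous as its own, and we charge its bonus to them.

**Keeping an oracle.** A function class still helps in the worst case, and POLP can retain that benefit.

**Proposition 5.3.** *Suppose that $p$ is known and the optimal policy is unique. Suppose that before each round an oracle supplies an interval of length $\varepsilon_t(j)$ for each $\ell_i(j)$. Assume that these intervals are all valid with probability at least $1-1/T$, and that $\mathbb E\sum_t\varepsilon_t(c_t,a_t)^2\le B$. Then a variant of POLP satisfies Theorems 5.1 and 5.2, and also $\mathcal R_T^++\mathcal V_T^+\lesssim\sqrt{BT}+1$.*

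A class can also share information across actions. If $B\ll(K+k)\log T$, OPALP's regret bound is smaller than that of Theorem 5.1.

## 6 Lower Bounds and a Separation from OPALP

The proofs, in Appendix C, use standard changes of measure. The first statement is a finite-time, many-context form of the Lai–Robbins bound. It shows that the regret in Theorem 5.1 is optimal when $k\lesssim K$ and $T$ is large, even for a learner that knows a class of size at most $nK$.

**Proposition 6.1.** *For all $n\ge1$, $K\ge2$ and $0<\Delta\le1/(8n)$, there are $1+n(K-1)$ non-degenerate instances with $\Delta^\star=\Delta$ such that every algorithm has, on one of them,*
$$\mathcal R_T^+\ge\frac{K-1}{22\Delta}\log\frac{\Delta^2T}{K}.$$

The second refines the $\sqrt T$ barrier of Gangrade et al. (2024) and matches our leading violation term for one constraint. It concerns the metrics of Definition 3.1, and we make no such claim for signed metrics.

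**Proposition 6.2.** *For all large $T$, there are two non-degenerate instances with $n=d=1$, $K=2$ and $\Delta^\star\ge1/4$ with the following property. Any algorithm with $\mathcal R_T^+\le T^{1/4}$ on both has $\mathcal V_T^+\ge\frac1{24}\sqrt{T\log T}$ on one.*

The third shows that a better analysis of OPALP could not give Theorem 5.1. OPALP plays an optimal vertex of the benchmark LP with the means replaced by estimates. Call its cost estimates $\check\psi_t$ *valid* for a class if, under each member of the class, $\check\psi_t\le\ell_1$ holds at all pairs and rounds with probability at least $1-T^{-2}$. This is part of its Assumption 3.3.

**Proposition 6.3.** *Let $T\ge\max\{4,4n\log T\}$. There are a class of $n+1$ cost functions and a non-degenerate instance in it, with $n+1$ contexts, $K=2$, $d=1$ and $\Delta^\star=1/(4n)$, on which OPALP with any valid cost estimates and any reward estimates has*
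$$\mathcal R_T^++\mathcal V_T^+\ge\tfrac18\sqrt{nT\log T}.$$

On this instance POLP has $\mathcal R_T^++\mathcal V_T^+\lesssim\sqrt{T\log T}+n\log T$. Once $T\ge n^2\log T$, it is better by a factor of order $\sqrt n$, although it ignores the class.

## Conclusion

With one constraint and a given gap $\Delta^\star$, the optimal rates for large horizons are attained without a function class and do not depend on the number of contexts. Pointwise optimism cannot attain them, but pooling the bonuses of the leaders does. We have not optimized constants or run experiments. When many constraints bind, we do not know the optimal dependence on $k$.

## A Geometry of the Benchmark

In this appendix the instance is non-degenerate. Let $Z$ index the binding cost constraints, and let $Z_0=Z\cup\{0\}$. Define
$$\mathcal T=\Big\{f:\ \sum_af_{c,a}=0\ \ \forall c,\quad f_j\ge0\ \ \forall j\notin S\Big\},\qquad \Phi'(f)=\max_{i\in Z_0}\langle\ell_i,f\rangle .$$
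Let $\mathcal T_0\subseteq\mathcal T$ be the subspace of vectors that vanish outside $S$.

The map $f\mapsto(\langle\ell_i,f\rangle)_{i\in Z}$ is a bijection from $\mathcal T_0$ to $\mathbb R^Z$. Indeed, both spaces have dimension $k$, and the map is injective because $x^\star$ is a vertex. By LP duality, there are a probability vector $\mu$ on $Z_0$ with $\mu_0>0$ and numbers $\delta_j\ge0$ such that
$$\sum_{i\in Z_0}\mu_i\langle\ell_i,f\rangle=\sum_{j\notin S}\delta_jf_j\qquad\text{for all }f\in\mathcal T.\tag{2}$$

### A.1 A local criterion

**Lemma A.1.** *Weights $w$ are $\alpha$-admissible if both of the following hold.*

*(i) $\sum_jw_j(f_j)_+\le\Phi'(f)$ for all $f\in\mathcal T$.*

*(ii) If $f\in\mathcal T_0$ and $|\langle\ell_i,f\rangle|\le\alpha$ for all $i\in Z_0$, then $x^\star+f\in\mathcal X$ and $g_i(x^\star+f)\le-\alpha$ for all $i\notin Z_0$.*

*Proof.* Given $b\in[0,\alpha]^{d+1}$, let $\bar b=\sum_{i\in Z_0}\mu_ib_i$. Choose $f\in\mathcal T_0$ with $\langle\ell_i,f\rangle=b_i-\bar b$ for $i\in Z$. By (2), this also holds for $i=0$. By (ii), $z=x^\star+f$ lies in $\mathcal X$ and $\Phi_b(z)=-\bar b$.

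For $x\in\mathcal X$ we have $x-z\in\mathcal T$ and $\Phi_b(x)\ge\Phi'(x-z)-\bar b$. Condition (i) now gives (1), which also shows that $z$ is a minimizer. ∎

### A.2 Proof of Lemma 4.1

The first inequality is immediate. Write $\Delta=\Delta^\star$.

We may assume that no cost $g_i$ is constant on $\mathcal X$. Such a cost is negative by non-degeneracy and lies in no candidate set, so deleting it changes neither $\Delta$ nor $k$. Restoring it replaces $\Phi_b$ by $\max\{\Phi_b,\kappa\}$ for a constant $\kappa$, and this preserves admissibility. If $\kappa\le\Phi_b(z)$, keep $z$. If $\kappa\ge\Phi_b(x)$, replace $z$ by $x$. Otherwise, by convexity, replace $z$ by $x+\theta(z-x)$ with $\theta=(\Phi_b(x)-\kappa)/(\Phi_b(x)-\Phi_b(z))$.

**Step 1.** *If $x\in\mathcal X$ and $\Phi(x)\le s<\Delta$, then $x_j>0$ for $j\in S$ and $g_i(x)<-s$ for $i\notin Z_0$.*

Suppose that this fails at an index $q$. Then $q\notin\mathcal I^\star$. Intersect $\{z\in\mathcal X:g_i(z)\le s\ \forall i\ge1\}$ with the hyperplane $z_q=0$ if $q$ is a pair, or with $g_q(z)=g_q(x)$ if $q$ is a cost. This polytope contains $x$, so it has a vertex $z$ with $g_0(z)\le s$.

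Row $q$ is independent of the $n$ equality rows. Complete these rows to a basis using rows active at $z$. This yields a candidate set $\mathcal I\ni q$ with $z\in\Gamma(s,\mathcal I)$. As in Ben Yahmed (2026, Proposition C.4), we get $s(\mathcal I)\le s$ and
$$v^\star-s\le v_{\mathcal I}(s)\le v_{\mathcal I}(s(\mathcal I))+\mathcal L(\mathcal I)\,s .$$
Hence $\Delta\le s$, a contradiction.

**Step 2.** *If $f\in\mathcal T$, $\Phi'(f)\le s$ and $0\le s<\Delta$, then $x^\star+f\in\mathcal X$ and $\Phi(x^\star+f)\le s$.*

Take the largest $\theta\in[0,1]$ for which $x^\star+\theta f$ has both properties. The conditions $x_j\ge0$ for $j\notin S$ and $g_i\le s$ for $i\in Z_0$ hold on the whole segment. By Step 1, all other conditions are strict at $\theta$. So $\theta=1$.

Since $\mathcal X$ is compact, it follows that every nonzero $f\in\mathcal T$ has $\Phi'(f)>0$ and $x^\star+\Delta f/\Phi'(f)\in\mathcal X$. Therefore
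$$\Delta\sum_j(f_j)_+\le\Phi'(f),\qquad \Delta f_j\le p_c\,\Phi'(f).\tag{3}$$

**Step 3.** *For $j\notin S$, we have $\Delta\le p_c\delta_j$.*

By the bijection above, some $f\in\mathcal T$ has $f_j=1$, vanishes at the other pairs outside $S$, and satisfies $\langle\ell_i,f\rangle=\delta_j$ for $i\in Z$. By (2), $\langle\ell_0,f\rangle=\delta_j$ as well. Thus $\Phi'(f)=\delta_j$, and (3) gives the claim.

**Step 4.** Take $w_j=\delta_j/2$ outside $S$, $w_j=\Delta/2$ on $M$, and arbitrarily large weights on $S_1$. Every $f\in\mathcal T$ is non-positive on $S_1$, so (2) and (3) give condition (i) of Lemma A.1. Steps 2 and 1 give condition (ii) with $\alpha=\Delta/2$. By Step 3,
$$H(\Delta/2)\le\sum_{j\notin S}\frac{2p_c}\Delta+\frac{2|M|}\Delta\le\frac{2(K-1)+4k}{\Delta}.\qquad∎$$

### A.3 Details of Example 1

Let $m=(n+1)/2$ and $\lambda=m/n\in[1/2,1]$. The optimal policy accepts $c>m$, rejects $c<m$, and accepts $m$ with probability $1/2$. For $f\in\mathcal T$, let $s_c$ be the change in accepted mass in context $c$. Put $\sigma=\sum_cs_c$ and $D=\sum_c|c-m||s_c|/n$. Then
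$$\langle\ell_1,f\rangle=\sigma,\qquad\langle\ell_0,f\rangle=D-\lambda\sigma.$$
So $\delta_j=|c-m|/((1+\lambda)n)$, and Step 3 gives $\Delta^\star\le n^{-2}$.

Both $D$ and $|\sigma|$ are at most $2\Phi'(f)$. Hence $|s_m|\le|\sigma|+nD\le4n\Phi'(f)$. The weights $|c-m|/(4n)$ outside $S$ and $1/(8n)$ on $M$ therefore satisfy (i). Condition (ii) holds with $\alpha=1/(2n)$, because $\sigma=s_m$ on $\mathcal T_0$. Summing the reciprocals gives $H(1/(2n))\lesssim n\log n$.

## B Theoretical Guarantees of POLP

### B.1 The good event

Generate the observations in advance, as one i.i.d. sequence for each pair. The sequences are independent of each other and of the contexts. Let $\bar\ell_i^{\,m}(j)$ be the empirical mean of the first $m$ entries, with $\bar\ell_i^{\,0}=0$. It is defined even if those entries are never observed. In round $t$, put
$$\bar p_c=\max\{p_c,\hat p_c\},\qquad\zeta_{i,j}=p_c\ell_i(j)-\hat p_c\bar\ell_i^{\,m_c}(j),\qquad \eta_t=\sum_c\big[(\hat p_c-2p_c)_++(p_c-2\hat p_c)_+\big].$$
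Let $Y=\sum_{t=1}^{T-1}\eta_t$.

**Lemma B.1.** *We have $\mathbb EY\le14n$. On an event $\mathcal G$ of probability at least $1-1/T$, the following hold for all $i,j,c$, all $m\le T$ and all $1\le t\le T$.*

- *(G1)* $|\bar\ell_i^{\,m}(j)-\ell_i(j)|\le2\phi(m)$.
- *(G2)* $|\sum_j\pi_j^\star\zeta_{i,j}|\le4\sqrt{L/t}$.
- *(G3)* $|\hat p_c-p_c|\le\sqrt2\,\bar p_c\,\phi(N_c)$.
- *(G4)* $\frac12\sum_{s<t}x_{s,j}-L\le N_j(t)\le2\sum_{s<t}x_{s,j}+L$.

*Proof.* (G1) is trivial for $m\le L$. Otherwise it fails with probability at most $2e^{-L}$, by Hoeffding's inequality.

For (G2), the quantity $\sum_j\hat p_c\pi_j^\star\ell_i(j)$ is an average of $t$ i.i.d. variables in $[-1,1]$. It is within $\sqrt{2L/t}$ of its mean $\langle\ell_i,x^\star\rangle$, except with probability $2e^{-L}$. Now condition on the contexts, which fixes every $m_c$. Then $\sum_j\hat p_c\pi_j^\star(\bar\ell_i^{\,m_c}(j)-\ell_i(j))$ is a weighted sum of independent centered observations. Its squared weights sum to at most $\sum_c\hat p_c^2/m_c\le2/t$. By Hoeffding's inequality, its absolute value is at most $2\sqrt{L/t}$, except with probability $2e^{-L}$.

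(G3) is trivial for $N_c\le L$. Chernoff's bound gives $t\,\mathrm{kl}(\hat p_c,p_c)\le L$, except with probability $2e^{-L}$. Combine this with $\mathrm{kl}(\hat p_c,p_c)\ge(\hat p_c-p_c)^2/(2\bar p_c)$ and $t\bar p_c\ge N_c$.

For (G4), both $\exp(\frac12\sum_{s<t}x_{s,j}-N_j(t))$ and $\exp(N_j(t)-2\sum_{s<t}x_{s,j})$ are supermartingales. By Ville's inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$.

The total failure probability is at most $10(d+1)nKTe^{-L}=1/T$.

Finally, dropping the index $c$, Markov's inequality applied to $2^{\mathrm{Bin}}$ gives
$$\mathbb E(\hat p-2p)_+\le p\,\mathbb P\big(1+\mathrm{Bin}(t-1,p)>2tp\big)\le p\,2^{1-2tp}(1+p)^{t-1}\le2pe^{-tp/3}.$$
Also $\mathbb E(p-2\hat p)_+\le p\,\mathbb P(\hat p<p/2)\le pe^{-tp/8}$. Summing over $t\ge1$ gives at most $6+8$ per context. ∎

From now on we argue pathwise on $\mathcal G$.

### B.2 Accuracy of the estimated program

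In round $t\ge1$, view $U$ and $\tilde\ell_i$ as functions of $x$. Define
$$E_i(x)=\langle\ell_i,x\rangle-\tilde\ell_i(x),\qquad \omega_{t,j}=86\,\frac{\bar p_c}{p_c}\,\phi(N_j),\qquad W(x,z)=\sum_j(x_j-z_j)_+\,\omega_{t,j}.$$
Let $u_{t,j}=x_{t,j}$ for $j\notin S_1$. For $j\in S_1$, let $u_{t,j}=0$ if $j$ is a leader, and $u_{t,j}=\min\{x_{t,j},\hat p_c\}$ otherwise. Put
$$\xi_t=76\sqrt{L/t}+\sum_ju_{t,j}\,\omega_{t,j}.$$

**Lemma B.2.** *For all $0\le i\le d$ and $x,z\in\mathcal X$:*

- *(a)* $E_i(x^\star)\ge0$.
- *(b)* $E_i(x)-E_i(z)\le W(x,z)$.
- *(c)* $E_i(x_t)\le\xi_t$.
- *(d)* $E_0(x)-E_0(x^\star)\le2E_i(x)+30\eta_t$.

*Proof.* By definition,
$$E_i(x)=72\,U(x)+\sum_j\pi_j\zeta_{i,j}+\sum_j\hat p_c\pi_j\big(\bar\ell_i^{\,m_c}(j)-\hat\ell_i(j)\big).\tag{4}$$
The last bracket is zero for a leader. For any other pair, (G1) bounds its absolute value by $4\phi(N_j)$.

Since $\phi(m_c)\le\sqrt2\,\phi(N_c)$, (G1) and (G3) give $|\zeta_{i,j}|\le5\bar p_c\phi(N_c)$. If $\pi'$ is the policy of $z$, then $|\sum_j(\pi_j-\pi'_j)\zeta_{i,j}|$ is therefore at most
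$$\Lambda(x,z):=5\sum_c\bar p_c\phi(N_c)\|\pi(c)-\pi'(c)\|_1\le10\sum_j\bar p_c(\pi_j-\pi'_j)_+\phi(N_j).\tag{5}$$
Together with (G2), this yields
$$|E_i(x)-72\,U(x)|\le4\,U(x)+\Lambda(x,x^\star).\tag{6}$$

(a) By (6), $E_i(x^\star)\ge68\,U(x^\star)\ge0$.

(b) Apart from $\zeta_{i,j}$, the coefficient of $\pi_j$ in (4) lies in $[0,76\,\hat p_c\phi(N_j)]$. Add the bound (5).

(c) By (6), $E_i(x_t)\le76\,U(x_t)+\Lambda(x_t,x^\star)$. Using (5), a pair $j\notin S_1$ contributes at most $86\,\bar p_c\pi_{t,j}\phi(N_j)=u_{t,j}\omega_{t,j}$. A pair $j\in S_1$ has $\pi_j^\star=1$, so it contributes nothing to the right side of (5). It enters $U$ only if it is not a leader, and then $\hat p_c\pi_{t,j}\le u_{t,j}\bar p_c/p_c$.

(d) Each context has at most one leader. So $\|\pi(c)-\pi^\star(c)\|_1$ is at most twice the sum of $\pi_j+\pi_j^\star$ over its non-leaders. It is also at most $2$. Since $\bar p_c\le2\hat p_c+(p_c-2\hat p_c)_+$,
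$$\Lambda(x,x^\star)\le20\,U(x)+20\,U(x^\star)+10\eta_t.$$
By (6),
$$E_0(x)-E_0(x^\star)-2E_i(x)\le-60\,U(x)-68\,U(x^\star)+3\Lambda(x,x^\star)\le30\eta_t.\qquad∎$$

By (a), $x^\star$ is feasible for the LP of round $t$. Optimality and feasibility of $x_t$ then give
$$g_0(x_t)\le E_0(x_t)-E_0(x^\star),\qquad g_i(x_t)\le E_i(x_t)\ \ (i\ge1),\qquad\Phi(x_t)\le\max_iE_i(x_t)\le\xi_t.\tag{7}$$

### B.3 Summing the widths

**Lemma B.3.** *Let $F\subseteq\{1,\dots,T-1\}$, let $P$ be a set of pairs, let $v_j>0$, and let $0\le y_{t,j}\le x_{t,j}$. All of these may depend on the whole trajectory. Then*
$$\sum_{t\in F}\sum_{j\in P}y_{t,j}\,\omega_{t,j}\lesssim\sqrt{L\Big(\sum_{j\in P}\frac1{v_j}\Big)\Big(\sum_{t\in F}\sum_{j\in P}v_jy_{t,j}\Big)}+Y.$$

*Proof.* By (G4),
$$\sum_{s\le t}x_{s,j}\le2N_j(t)+3L\le5\max\{N_j(t),L\}.\tag{8}$$
So $\phi(N_j(t))^2\le5L/\sum_{s\in F,\,s\le t}y_{s,j}$, and hence
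$$\sum_{t\in F}y_{t,j}\,\phi(N_j(t))\le2\Big(5L\sum_{t\in F}y_{t,j}\Big)^{1/2}.$$
Next use $\bar p_c/p_c\le2+(\hat p_c-2p_c)_+/p_c$. The second term contributes at most $86Y$, because $\phi\le1$ and $\sum_ax_{t,(c,a)}=p_c$. For the first term, sum over $j$ and apply Cauchy–Schwarz. ∎

We will repeatedly use that $X\le a\sqrt X+b$ implies $X\le a^2+2b$.

### B.4 Proof of Theorem 5.2

Fix $\alpha\in[0,1]$ and $\alpha$-admissible weights $w$. Let $h=\sum_j1/w_j$ and $Q=Lh+Y$. Taking $b=0$ in (1) gives
$$\sum_{j\notin S}w_jx_j\le\Phi(x).\tag{9}$$
Moving a small mass $\epsilon$ of $x^\star$ to a pair $j\notin S$, within its context, gives $\Phi\le2\epsilon$. Hence $w_j\le2$ outside $S$. There are $n(K-1)-k$ such pairs, so
$$\sum_{j\notin S}w_j\le4h,\qquad n(K-1)\le2h+k.\tag{10}$$

**Constraint violation.** For $1\le\tau\le T$, let
$$A_\tau=\sum_{t<\tau}\Phi(x_t),\qquad G_\tau=\sum_{j\notin S}w_jN_j(\tau).$$
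By (G4), (9) and (10), $G_\tau\le2A_\tau+4Lh$.

For $j=(c,a^\star)\in S_1$, let $w'_j=\min_{a\ne a^\star}w_{c,a}$. Then $\sum_{S_1}1/w'_j\le h$ and $\sum_{S_1}w'_j\le4h$. If $j$ is not a leader in round $t$, then $N_j(t)\le N_c(t)/2$, and so
$$w'_jN_c(t)\le2\sum_{a\ne a^\star}w_{c,a}N_{c,a}(t).$$
This has two consequences:
$$\sum_{j\in S_1}w'_ju_{t,j}\le\frac{2G_t}t,\qquad\sum_{1\le t<\tau}\ \sum_{j\in S_1}w'_ju_{t,j}\le2G_\tau+12Lh.\tag{11}$$
The first uses $u_{t,j}\le N_c(t)/t$. For the second, apply (8) at the last round $t'<\tau$ in which $j$ is not a leader, if there is one. It gives $\sum_{1\le t<\tau}u_{t,j}\le N_c(t')+3L$.

By (7), $A_\tau\le1+\sum_{1\le t<\tau}\xi_t$. Apply Lemma B.3 with $y=u$ three times: outside $S$ with weights $w$, on $M$ with unit weights, and on $S_1$ with weights $w'$. By (9) and (11),
$$A_\tau\lesssim\sqrt{(k+1)L\tau}+\sqrt{Lh\,(A_\tau+Lh)}+Y.$$
Solving this inequality gives
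$$A_\tau+G_\tau\lesssim\sqrt{(k+1)L\tau}+Q.\tag{12}$$

Take $\tau=T$ and then expectations. The complement of $\mathcal G$ contributes at most $1$, and $\mathbb EY\le14(2h+k)$ by (10). If $k\le T$, the additive $k$ is at most $\sqrt{kT}$. If $k>T$, the claimed bound is trivial. Taking $\alpha=0$ and the infimum over $w$ proves the violation bound.

**Regret.** Now let $\alpha>0$. Split the rounds $t\ge1$ with $g_0(x_t)>0$ into three sets.

*The set $F_0$: rounds in which $E_i(x_t)<g_0(x_t)/4$ for some $i\ge1$.* By (7) and Lemma B.2(d), $g_0(x_t)\le60\eta_t$. These rounds contribute at most $60Y$.

*The set $F_1$: the other rounds with $\xi_t\le\alpha$.* Set $b_0=g_0(x_t)$ and $b_i=E_i(x_t)$ for $i\ge1$. By (7), every coordinate of $b$ lies in $[g_0(x_t)/4,\ \alpha]$, and $\Phi_b(x_t)=0$. Let $z_t$ be the minimizer given by (1), and let $D_t=-\Phi_b(z_t)$. Then
$$D_t\ge-\Phi_b(x^\star)\ge\frac{g_0(x_t)}4,\qquad\sum_jw_j(x_{t,j}-z_{t,j})_+\le D_t.$$
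Since $g_i(z_t)\le b_i-D_t$ for every $i$, Lemma B.2(b) gives
$$\tilde\ell_i(z_t)\le W(x_t,z_t)-D_t\quad(i\ge1),\qquad\tilde\ell_0(z_t)-\tilde\ell_0(x_t)\le W(x_t,z_t)-D_t.$$
If $D_t>W(x_t,z_t)$, then $z_t$ would be feasible and strictly better than $x_t$ in the LP of round $t$. Hence $D_t\le W(x_t,z_t)$. Lemma B.3, with $y_t=(x_t-z_t)_+$ and weights $w$, now gives
$$\sum_{t\in F_1}D_t\lesssim\Big(Lh\sum_{t\in F_1}D_t\Big)^{1/2}+Y.$$
So these rounds contribute $\lesssim Q$.

*The set $F_2$: the remaining rounds, in which $\xi_t>\alpha$.* Let
$$t_0=\big\lceil152^2(k+1)L/\alpha^2+Q/\alpha\big\rceil.$$
By (12), all rounds before $t_0$ together contribute $\lesssim(k+1)L/\alpha+Q$.

For $t\in F_2$ with $t\ge t_0$, we have $76\sqrt{L/t}\le\alpha/2$. Hence $\xi_t\le2\sum_ju_{t,j}\omega_{t,j}$. Take $v_j=w_j$ outside $S$, $v_j=\alpha$ on $M$, and $v_j=w'_j$ on $S_1$. Then $\sum_j1/v_j\le2h+2k/\alpha$. By (12), $G_t/t\lesssim\alpha$. So (7), (9) and (11) give
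$$\sum_jv_ju_{t,j}\le\Phi(x_t)+\alpha+2G_t/t\lesssim\xi_t.$$
Let $X$ be the sum of $\xi_t$ over these rounds. Lemma B.3 gives $X\lesssim\sqrt{L(h+k/\alpha)X}+Y$, so $X\lesssim Q+Lk/\alpha$. By (7), $X$ bounds their regret.

Add the three contributions, round $0$, and the complement of $\mathcal G$. Taking expectations gives $\mathcal R_T^+\lesssim L(h+(k+1)/\alpha)$. Now take the infimum over $w$ and $\alpha$.

**Worst case.** Lemma B.3 with unit weights gives $\sum_t\xi_t\lesssim\sqrt{nKLT}+Y$. The claim follows from (7) and $\mathbb EY\le14n$ if $n\le T$, and is trivial otherwise. ∎

### B.5 Proof of Theorem 5.1

Theorem 5.2 with $\alpha=\Delta^\star/2$, together with Lemma 4.1, gives both bounds with $L$ in place of $\log(dT)$. If $T\le(K+k)/\Delta^\star$, the theorem is trivial. Otherwise, (10) and Lemma 4.1 give $nK\lesssim T$, so $L\lesssim\log(dT)$. ∎

### B.6 Proof of Proposition 5.3

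For each $\ell_i(j)$, take the shorter of the oracle's interval and the interval $\bar\ell_i^{\,N_j}(j)\pm2\phi(N_j)$. Let $\lambda_j$ be its length, and let $\underline\ell_i(j)$ be its left endpoint minus $\lambda_j$. In Step 4 of POLP, replace $\tilde\ell_i(x)$ by $\max\{\tilde\ell_i(x),\langle\underline\ell_i,x\rangle\}$. The resulting problem is still an LP.

Work on $\mathcal G$ and on the event that the oracle is valid. The new error is $E_i'=\min\{E_i,E_i^O\}$, where $E_i^O(x)=\langle\ell_i-\underline\ell_i,x\rangle$. The coefficients of $E_i^O$ lie in $[\lambda_j,2\lambda_j]\subseteq[0,\omega_{t,j}]$. So $E'$ satisfies parts (a)–(c) of Lemma B.2, and hence (7).

Part (d) was used only for $F_0$, which we now treat directly. For all $l$ and $i$,
$$E'_l(x)\le2E'_i(x)+W(x,x^\star).$$
This holds for $E$ by (5) and (6), and for $E^O$ by the bounds on its coefficients, so it holds for their minimum. For $t\in F_0$, it gives $\Phi(x_t)\le2W(x_t,x^\star)$. Since the optimum is unique, (1) with $b=0$ gives $\sum_jw_j(x_{t,j}-x_j^\star)_+\le\Phi(x_t)$. Lemma B.3 then yields $\sum_{t\in F_0}\Phi(x_t)\lesssim Q$. The rest of Appendix B.4 is unchanged.

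Finally, (7) gives $\Phi(x_t)\le2\langle\varepsilon_t,x_t\rangle$. By Cauchy–Schwarz, the expected sum of the right side is at most $2\sqrt{BT}$. ∎

## C Proofs of the Lower Bounds

For laws $P,P'$ and an event $\mathcal E$, we use the Bretagnolle–Huber inequality and a consequence of data processing:
$$P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')},\tag{13}$$
$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le\mathrm{KL}(P,P')+\log2.\tag{14}$$
For two instances with the same context law, the divergence between trajectories is the sum over $j$ of $\mathbb E_PN_j(T)$ times the divergence between the observation laws at $j$. See Lattimore & Szepesvári (2020, Chapters 14 and 15).

### C.1 Proof of Proposition 6.1

Take uniform contexts, a constant cost $-1$, Bernoulli rewards, and $\delta=n\Delta\le1/8$. In instance $0$, action $1$ has mean $1/2$ in every context, and all other pairs have mean $1/2-\delta$. For each such pair $j$, instance $j$ raises its mean to $1/2+\delta$. Candidate sets correspond to deterministic policies, so every instance has $\Delta^\star=\delta/n=\Delta$.

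Let $R$ be the largest regret over these instances. Some suboptimal pair $j$ has $\mathbb E_0N_j(T)\le R/(\delta n(K-1))$. Since $\mathrm{kl}(\frac12-\delta,\frac12+\delta)\le11\delta^2$,
$$\mathrm{KL}(P_0,P_j)\le s:=\frac{11\Delta R}{K-1}.$$
Let $\mathcal E=\{\sum_tx_{t,j}\ge T/(2n)\}$. Then $R\ge\frac{\Delta T}2P_0(\mathcal E)$ and $R\ge\frac{\Delta T}2P_j(\mathcal E^c)$. By (13), $R\ge\frac{\Delta T}8e^{-s}$. Hence $e^{2s}\ge se^s\ge\Delta^2T/K$, which is the claim. ∎

### C.2 Proof of Proposition 6.2

Let $\gamma=\frac16\sqrt{\log T/T}$. The two actions have rewards $1$ and $0$. In instance $\theta\in\{0,\gamma\}$, their costs take values $\pm1$ with means $\frac12-\theta$ and $-\frac12-\theta$. The optimal probability of action $1$ is $\frac12+\theta$, and $\Delta^\star=\frac12-\theta\ge\frac14$. Each round contributes at most $3\gamma^2$ to the divergence, so $\mathrm{KL}(P_0,P_\gamma)\le\frac1{12}\log T$.

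Let $\mathcal E$ be the event that the average probability given to action $1$ is at most $(1+\gamma)/2$. In instance $\gamma$, $\mathcal R_T^+\ge\frac{\gamma T}2P_\gamma(\mathcal E)$. So $P_\gamma(\mathcal E)\le12\,T^{-1/4}$. By (14), $P_0(\mathcal E)\le\frac13+o(1)$, which is at most $\frac12$ for large $T$. In instance $0$, therefore,
$$\mathcal V_T^+\ge\frac{\gamma T}2P_0(\mathcal E^c)\ge\frac1{24}\sqrt{T\log T}.\qquad∎$$

### C.3 Proof of Proposition 6.3

**The instance.** Context $0$ has probability $1/2$, and contexts $1,\dots,n$ have probability $1/(2n)$ each. In every context, action $1$ pays $1$ and action $2$ pays $0$. In context $0$ their costs are $1/2$ and $-1/2$. In the other contexts, costs take values $\pm1$ with mean $0$. Call this instance $P_0$.

Let $\gamma=\sqrt{n\log T/T}\le1/2$. For $c\ge1$, instance $P_c$ lowers both mean costs in context $c$ to $-\gamma$. These $n+1$ cost functions form the class.

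**The gap.** Under $P_0$, the optimal policy randomizes evenly in context $0$ and plays action $1$ elsewhere. A candidate set without the cost constraint fixes a deterministic policy. Such a policy has $\Phi\ge1/4$, and the set has gap at least $1/4$.

A candidate set with the cost constraint must leave context $0$ free. If it forces action $2$ in $m$ other contexts, then $s(\mathcal I)=0$ and
$$v_{\mathcal I}(s)=v^\star-\frac m{2n}+\min\Big\{s,\frac14\Big\}.$$
Its gap is $m/(4n)$. Hence $\Delta^\star=1/(4n)$.

**Valid estimates are loose.** Let $\mathcal E_{t,c}=\{\max_a\check\psi_t(c,a)>-\gamma\}$. Validity gives $P_c(\mathcal E_{t,c})\le T^{-2}$. Also $\mathrm{KL}(P_0,P_c)\le T\gamma^2/(2n)=\frac12\log T$. By (14) and $T\ge4$, $P_0(\mathcal E_{t,c})\le1/2$.

**The loss.** Work under $P_0$, on the event that the estimates are valid. The vertex $x_t$ either is deterministic or satisfies $\langle\check\psi_t,x_t\rangle=0$. In the first case $\Phi(x_t)\ge1/4\ge\gamma/2$. In the second case $g_1(x_t)=\langle\ell_1-\check\psi_t,x_t\rangle$, a sum of non-negative terms. In both cases,
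$$\Phi(x_t)\ge\frac\gamma{2n}\sum_{c=1}^n\mathbf 1\{\mathcal E_{t,c}\text{ fails}\}.$$
Thus $\mathbb E\,\Phi(x_t)\ge\frac\gamma2\big(\frac12-T^{-2}\big)\ge\gamma/8$. Summing over $t$ gives $\mathcal R_T^++\mathcal V_T^+\ge\frac18\sqrt{nT\log T}$. ∎
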